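\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{hyperref}

\DeclareMathOperator{\dom}{dom}
\newcommand{\bP}{\mathbb P}
\newcommand{\bE}{\mathbb E}
\newcommand{\sB}{\mathsf B}
\newcommand{\sC}{\mathsf C}
\newcommand{\cA}{\mathcal A}
\newcommand{\maxmon}{\mathscr M}
\newcommand{\Selec}{\mathfrak S}
\newcommand{\mcF}{\mathscr F}
\newcommand{\mcG}{\mathscr G}
\newcommand{\ps}[1]{\langle #1 \rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Strong Law of Large Numbers \\ for Random Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Salim states that the empirical means of a random monotone operator converge almost surely to its Aumann expectation, provided that all these operators are maximal.

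This note gives a short and self-contained proof. It rests on one remark: if several resolvents take the same value at respective points, then the resolvent of the averaged operator takes that value at the average of the points. The remark gives the convergence in one line. Its converse gives the measurability of the empirical means, by a telescoping sum. No theorem on monotone operators is quoted.
\end{abstract}

\section{Introduction}

Convex minimization problems, saddle point problems and monotone variational inequalities all ask for a zero of a monotone operator. When the problem depends on data, the operator is random. Attouch~\cite{att79} developed the measurability theory of such operators, and Bianchi and Hachem~\cite{bh} used their Aumann expectation~\cite{aum} to analyze stochastic algorithms.

Strong laws for random sets go back to Artstein and Vitale~\cite{av}. The strong law for random monotone operators is due to Salim~\cite[Theorem 1]{salim}. His proof first treats a zero of the mean operator, through an estimate on Yosida approximations. It then reduces a general point to this case, by translating the operators and checking that the hypotheses persist. The measurability of the empirical means is obtained by induction on the sample size, either from Attouch's theorem on measurable sums~\cite[Theorem 2.4]{att79} or from the convergence theorem for three operator splitting~\cite{dy}. Pischke~\cite[Theorem 5.3]{pis} recently extended the result to a class of Hadamard spaces, using a strong law for inductive means. We have not specialized his argument to Hilbert spaces, and our comparisons are with~\cite{salim}.

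In this note, both the convergence and the measurability are derived from the identity
\[
I+\frac1n\sum_{k=1}^n \sB_k=\frac1n\sum_{k=1}^n (I+\sB_k).
\]
It shows that the resolvent of the mean operator at $x$ is \emph{equal} to the empirical resolvent at a sample average which tends to $x$. The Yosida approximations, the special case of a zero and the translation step are therefore not needed. The same identity, with one telescoping inequality, replaces the theorems quoted for measurability and the induction on the sample size. The only external result is Kolmogorov's strong law for real random variables.

Several ingredients are borrowed. From~\cite{salim} we keep the averaging of an integrable selection, the use of a countable dense set, and the argument for subdifferentials. The bound~\eqref{eq:bound} below is also implicit there, and only its derivation is shorter. Passing from points of a graph to resolvents by nonexpansiveness is a classical step in the theory of graph convergence~\cite[Chap.~3]{att84}. The recursion in Lemma~\ref{lem} is the parallel Dykstra-like algorithm, whose convergence is due to Combettes~\cite[Theorem 3.3]{com09}; see also~\cite[Section 8.4.5]{com24}. We prove what we need about it directly, by an estimate of Fej\'er type.

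Section~\ref{sec:back} fixes the definitions. The theorem is stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proof}. Section~\ref{sec:erm} recovers its application to empirical risk minimization, and Section~\ref{sec:ccl} contains closing remarks.

\section{Background}
\label{sec:back}

The material of this section is standard. We include the short verifications so that the proof is complete.

\subsection{Maximal monotone operators}

Throughout, $H$ is a separable real Hilbert space with identity map $I$. An operator $\sB$ assigns a subset $\sB(y)\subset H$ to each $y\in H$. Its graph is $G(\sB)=\{(y,z):z\in\sB(y)\}$, and its domain $\dom(\sB)$ is the set where it is nonempty. Operators are added pointwise, in the sense of Minkowski. The resolvent $J_\sB$ is defined by
\[
y\in J_\sB(x)\iff x\in y+\sB(y).
\]

The operator $\sB$ is \emph{monotone} if $\ps{y-y',z-z'}\ge0$ for all $(y,z),(y',z')\in G(\sB)$. In that case, put $x=y+z$ and $x'=y'+z'$. Expanding the square gives $\|y-y'\|^2+\|z-z'\|^2\le\|x-x'\|^2$. So $J_\sB$ is single valued on its domain, where it satisfies
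\begin{equation}
\label{eq:firm}
\|d\|^2+\|e-d\|^2\le\|e\|^2,\qquad e=x-x',\quad d=J_\sB(x)-J_\sB(x').
\end{equation}
In particular, $J_\sB$ is $1$-Lipschitz.

As in~\cite{salim}, a monotone operator is called \emph{maximal} if its resolvent is defined on all of $H$, and $\maxmon(H)$ is the set of such operators. If $\sB$ is maximal and $\sC$ is monotone, then
\begin{equation}
\label{eq:max}
G(\sB)\subset G(\sC)\implies \sB=\sC.
\end{equation}
Indeed, $J_\sC$ is then a single valued extension of the everywhere defined map $J_\sB$. Thus $J_\sC=J_\sB$, and an operator is determined by its resolvent.

A function $F$ on $H$ is \emph{proper} if it takes values in $(-\infty,+\infty]$ and is finite somewhere. Its subdifferential is
\[
\partial F(y)=\{z\in H: F(y)+\ps{z,w-y}\le F(w)\text{ for all }w\in H\}.
\]
The function $F$ is finite on $\dom(\partial F)$, and adding two of these inequalities shows that $\partial F$ is monotone.

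\subsection{Random monotone operators}

The topology of \emph{R-convergence} on $\maxmon(H)$ is generated by the maps $p_x:\sB\mapsto J_\sB(x)$, $x\in H$. A \emph{random monotone operator} is a Borel measurable map from a probability space to $\maxmon(H)$.

Fix a countable dense set $D\subset H$. Since $\|p_x(\sB)-p_{x'}(\sB)\|\le\|x-x'\|$, every $p_x$ is a uniform limit of maps $p_{x'}$ with $x'\in D$. These countably many maps therefore generate the topology. As $H$ has a countable base, they also generate the Borel $\sigma$-field. Hence:
\begin{itemize}
\item[(a)] $\sB_n\to\sB$ in $\maxmon(H)$ if and only if $J_{\sB_n}(x)\to J_\sB(x)$ for all $x\in D$.
\item[(b)] An $\maxmon(H)$-valued map $B$ is measurable if and only if $J_B(x)$ is measurable for all $x\in H$. In that case $J_B(v)$ is measurable for every $H$-valued random variable $v$, because $v$ is a pointwise limit of simple random variables.
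\end{itemize}

\subsubsection{Mean operator}

Let $A$ be a random monotone operator on a complete probability space $(\Xi,\mcG,\mu)$. For $y\in H$, let $\Selec_y$ be the set of integrable maps $\varphi:\Xi\to H$ such that $\varphi(s)\in A(s)(y)$ for almost every $s$. The \emph{mean operator} is
\[
\cA(y)=\Big\{\int\varphi\,d\mu:\varphi\in\Selec_y\Big\}.
\]
Integrating the monotonicity inequality shows that $\cA$ is monotone. One calls $A$ \emph{integrable} when $\cA$ is maximal.

If $\varphi:\Xi\to H$ is integrable and $\xi_1,\xi_2,\dots$ are independent with law $\mu$, then
\begin{equation}
\label{eq:slln}
\frac1n\sum_{k=1}^n\varphi(\xi_k)\longrightarrow\int\varphi\,d\mu\quad\text{almost surely (a.s.).}
\end{equation}
This is Mourier's strong law~\cite{mou}, and it follows from Kolmogorov's. Indeed, let $\psi:\Xi\to H$ be a simple function. Apply the real strong law to $\|\varphi-\psi\|$ and to the indicators of the level sets of $\psi$. The upper limit of the distance between the two sides of~\eqref{eq:slln} is then a.s.\ at most $2\int\|\varphi-\psi\|\,d\mu$, which can be made arbitrarily small.

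\section{Main result}
\label{sec:res}

A \emph{normal convex integrand} is a jointly measurable function $f$ on $\Xi\times H$ such that every $f(s,\cdot)$ is proper, convex and lower semicontinuous.

\begin{theorem}[Salim~\cite{salim}]
\label{th}
Let $A$ be an integrable random monotone operator. Let $\xi_1,\xi_2,\dots$ be independent $\Xi$-valued random variables with law $\mu$, defined on $(\Omega,\mcF,\bP)$. Suppose that each empirical mean
\[
\overline{A_n}=\frac1n\sum_{k=1}^nA(\xi_k)
\]
is a.s.\ maximal. Then:
\begin{itemize}
\item[(i)] each $\overline{A_n}$ is a random monotone operator;
\item[(ii)] almost surely, $\overline{A_n}$ R-converges to $\cA$;
\item[(iii)] if $A(s)=\partial f(s,\cdot)$ for a normal convex integrand $f$, then $\cA=\partial F$, where $F(x)=\int f(s,x)\,d\mu(s)$.
\end{itemize}
\end{theorem}

We spell out two conventions which are implicit in~\cite{salim}. First, all the $\overline{A_n}$ are maximal on some event $\Omega_0$ of probability one. To regard them as maps from $\Omega$ to $\maxmon(H)$, we set them equal to the zero operator outside $\Omega_0$.

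Second, writing $\partial F$ in (iii) presupposes that $F$ is a well defined proper function. This cannot be dropped: if $f(s,x)=c(s)+\|x\|^2/2$ with $c\ge0$ not integrable, then $\cA=I$ and $F\equiv+\infty$. It is, however, only a normalization of $f$. Take $y_0\in\dom(\cA)$ and $\varphi_0\in\Selec_{y_0}$, and subtract $f(s,y_0)$ from $f(s,\cdot)$ whenever it is finite, as it is for almost every $s$. This does not change $A$. Almost everywhere, the new integrand vanishes at $y_0$ and is at least $\ps{\varphi_0(s),x-y_0}$ at $x$, so its integral is proper.

\section{Proof of the main result}
\label{sec:proof}

Let $\sB_1,\dots,\sB_n\in\maxmon(H)$ be such that $\overline\sB=\frac1n\sum_k\sB_k$ is maximal. Since $y+\overline\sB(y)=\frac1n\sum_k(y+\sB_k(y))$, the definition of the resolvent gives
\begin{equation}
\label{eq:key}
J_{\overline\sB}(x)=y\iff x=\frac1n\sum_{k=1}^nu_k\ \text{ for some $u_1,\dots,u_n$ with }J_{\sB_k}(u_k)=y.
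\end{equation}
The implication from right to left will give the convergence. The other one lets us compute $J_{\overline\sB}$ from the $J_{\sB_k}$, and this will give the measurability.

\begin{lemma}
\label{lem}
On the Hilbert space $H^n$, put $T(v)=(J_{\sB_1}(v_1),\dots,J_{\sB_n}(v_n))$, and let $P$ be the orthogonal projection onto $V=\{v:\sum_kv_k=0\}$. Given $x\in H$, define
\[
v^0=(x,\dots,x),\qquad v^{j+1}=v^j-PT(v^j).
\]
Then every coordinate of $T(v^j)$ converges to $J_{\overline\sB}(x)$ as $j\to\infty$.
\end{lemma}

\begin{proof}
Let $y=J_{\overline\sB}(x)$ and take $u=(u_1,\dots,u_n)$ as in~\eqref{eq:key}. Then $v^0-u\in V$, and $T(u)=(y,\dots,y)$ is orthogonal to $V$. Put $e^j=v^j-u$ and $d^j=T(v^j)-T(u)$. Every $e^j$ lies in $V$, so $e^{j+1}=e^j-Pd^j=P(e^j-d^j)$. Applying~\eqref{eq:firm} in each coordinate,
\[
\|e^{j+1}\|^2\le\|e^j-d^j\|^2\le\|e^j\|^2-\|d^j\|^2.
\]
Hence $\sum_j\|d^j\|^2\le\|e^0\|^2$, and $d^j\to0$.
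\end{proof}

\subsection{End of the proof of Theorem~\ref{th}}

\emph{(i)} Fix $x\in H$ and run the recursion of Lemma~\ref{lem} with $\sB_k=A(\xi_k)$. By (b), each $v^j$ and each $T(v^j)$ is measurable. So $J_{\overline{A_n}}(x)$ is a pointwise limit of measurable maps on $\Omega_0$, and it equals $x$ elsewhere. By (b) again, $\overline{A_n}$ is measurable.

\medskip\noindent
\emph{(ii)} Fix $x\in H$ and let $y=J_\cA(x)$. By the definition of $\cA$, there is $\varphi\in\Selec_y$ with $x=y+\int\varphi\,d\mu$. Almost surely, the points $u_k=y+\varphi(\xi_k)$ all satisfy $J_{A(\xi_k)}(u_k)=y$. Their average $\overline{u_n}=\frac1n\sum_{k=1}^nu_k$ then satisfies $J_{\overline{A_n}}(\overline{u_n})=y$ by~\eqref{eq:key}, and it tends to $x$ a.s.\ by~\eqref{eq:slln}. Therefore, a.s.,
\begin{equation}
\label{eq:bound}
\|J_{\overline{A_n}}(x)-J_\cA(x)\|=\|J_{\overline{A_n}}(x)-J_{\overline{A_n}}(\overline{u_n})\|\le\|x-\overline{u_n}\|\longrightarrow0.
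\end{equation}
With probability one this holds for all $x$ in the countable set $D$, and (a) gives $\overline{A_n}\to\cA$.

\medskip\noindent
\emph{(iii)} Let $z=\int\varphi\,d\mu$ with $\varphi\in\Selec_y$, and let $w$ satisfy $F(w)<\infty$. Integrating $f(s,y)+\ps{\varphi(s),w-y}\le f(s,w)$ gives $F(y)+\ps{z,w-y}\le F(w)$. This inequality is trivial when $F(w)=\infty$. Thus $G(\cA)\subset G(\partial F)$, and~\eqref{eq:max} gives $\cA=\partial F$. \qed

\section{Application to empirical risk minimization}
\label{sec:erm}

Salim uses Theorem~\ref{th} to show that cluster points of empirical zeros are zeros of $\cA$. The usual weak--strong closedness argument gives this in a few lines, for weak cluster points as well.

\begin{corollary}
Under the hypotheses of Theorem~\ref{th}, the following holds a.s. If $0\in\overline{A_n}(x_n)$ for all $n$ and a subsequence of $(x_n)$ converges weakly to $\ell$, then $0\in\cA(\ell)$.
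\end{corollary}

\begin{proof}
Work on the event where $\overline{A_n}\to\cA$. There, $y_n=J_{\overline{A_n}}(\ell)$ converges in norm to $y=J_\cA(\ell)$. Since $\ell-y_n\in\overline{A_n}(y_n)$, monotonicity gives $\ps{y_n-x_n,\ell-y_n}\ge0$. Passing to the limit along the subsequence yields $-\|y-\ell\|^2\ge0$. So $J_\cA(\ell)=\ell$, which means $0\in\cA(\ell)$.
\end{proof}

In the setting of (iii), consider the empirical risk $\overline{f_n}=\frac1n\sum_{k=1}^nf(\xi_k,\cdot)$. On $\Omega_0$ it is proper, being finite on $\dom(\overline{A_n})$. Averaging the subgradient inequalities and using~\eqref{eq:max} gives $\overline{A_n}=\partial\overline{f_n}$. The zeros of a subdifferential are the minimizers of the function. Hence, a.s., every weak limit of a subsequence of empirical risk minimizers is a minimizer of the expected risk $F$.

\section{Conclusion}
\label{sec:ccl}

The strong law for random monotone operators is the strong law for vectors, followed by a $1$-Lipschitz map. This reduction is sharp: for constant operators $A(s)(y)=\{\varphi(s)\}$, the inequality in~\eqref{eq:bound} is an equality and (ii) is exactly~\eqref{eq:slln}. Independence entered only through~\eqref{eq:slln}. With Birkhoff's theorem in place of Kolmogorov's, the same proof therefore covers stationary ergodic sequences $(\xi_k)$.

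\end{document}
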